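# On the stability of the adjusted Viterbi training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viterbi training for hidden Markov models is biased. The *adjusted Viterbi training* (VA) of Lember and Koloydenko adds an analytic correction that makes the true parameters an asymptotic fixed point. We ask whether this fixed point attracts, and show that it need not, even for two states and Gaussian noise. For a symmetric chain with small switching probability $p$ and means $\pm\theta$, stability is decided by $\kappa=p\log(1/p)/\theta^2$. The sharp threshold is $1$, $3.138\ldots$ or $4.558\ldots$, according to whether the transitions, the means or both are trained. Beyond the first threshold, VA started just below $p$ settles near the mirror value $p/\kappa^2$. For every fixed $p<1/2$ and weak enough signal, training the means is unstable as well, with a multiplier tending to $4/3$. Finally, we show that correcting the sufficient statistics instead of the estimates restores stability throughout the slow switching limit, at no extra cost.

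## 1. Introduction

Viterbi training (VT) fits a hidden Markov model (HMM) by alternating two steps. It decodes the hidden path by the Viterbi algorithm, and it refits the model as if that path had been observed. The method is cheap, but it moves away from the true parameters however large the sample is. Lember and Koloydenko [10, 11] proposed to subtract, at each step, the asymptotic bias that VT would have if the current parameters were true. The resulting *adjusted Viterbi training* (VA) has the true parameters as an asymptotic fixed point.

### 1.1. The fixed point property and its relevance to estimation

An iteration can be expected to find a fixed point only if that point attracts. For EM this is automatic: the Jacobian at the true parameters is the fraction of missing information, and its eigenvalues lie in $[0,1)$ when the Fisher information is nonsingular [5]. The construction of VA gives no such guarantee. *Does the adjusted Viterbi training move towards the point that it was designed to fix?*

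### 1.2. Contribution of this work

We consider two states with unit-variance Gaussian emissions. Let the chain switch with probability $p$, let the means be $\pm\theta$, and put
$$\kappa=\frac{p\log(1/p)}{\theta^2}.$$
For fixed $\kappa$ and small $p$, Theorem 5.1 gives the following sharp thresholds.

| Parameters trained | The truth attracts if | The truth repels if |
|---|---|---|
| transition probabilities | $\kappa<1$ | $\kappa>1$ |
| means | $\kappa<3.138\ldots$ | $\kappa>3.138\ldots$ |
| both | $\kappa<4.558\ldots$ | $\kappa>4.558\ldots$ |

Thus, for $1<\kappa<4.558\ldots$, VA is locally consistent when nothing is known, but fails when it is given the true means. The failures do not come from a lack of information, since the signal-to-noise ratio of a typical sojourn, $\theta^2/p$, tends to infinity.

There are two mechanisms. First, when $\kappa>1$, a chain that switches more often produces an alignment that switches less often. This creates a false attractor near $p/\kappa^2$ (Theorem 5.2). Second, when the signal is weak and the decoder is held fixed, shifting all observations up moves both class means down. This makes VA unstable for every fixed $p<1/2$, although it is stable for the mixture $p=1/2$ (Theorem 5.3 and Example 1).

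We also give a remedy. If the correction is applied before the maximization step rather than after it, the truth attracts for all parameter values in the slow switching limit, symmetric or not (Theorem 5.4).

### 1.3. Previous related work

The fixed point property and favourable simulations are given in [8, 10, 11]. Infinite alignments were studied further in [12, 13]. We know of no published result that decides whether the fixed point of VA attracts. Allahverdyan and Galstyan [2] analyse unadjusted VT in a solvable model. VA has the form of Kuk's iterative bias correction [9], studied further in [7], and our remedy applies the same device to a different statistic.

Several of our tools are known. The reflected recursion for two-state decoding, and the recovery of alignment statistics by differentiating the optimal score, appear in [1] for binary emissions. They are related to the description of the random field Ising chain by the extrema of a random walk [4, 6, 15]. The renormalization flow of [6] suggested our use of equation (5.1). Computing a loss rate from exponential identities is standard in queueing theory [3], and the two limits in Proposition 4.1 are the classical loss rates of a fluid buffer (cf. [14]) and a Brownian buffer. What we need in addition is convergence of their derivatives.

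### 1.4. Organization of the rest of the paper

Section 2 defines the procedures. Section 3 expresses their limits through the loss rate of a reflected walk, and Section 4 finds the asymptotics of that rate. Section 5 states and proves the main results.

## 2. The training procedures

### 2.1. The model

Let $Y$ be a stationary Markov chain on $\{+,-\}$ with $p_{+-}=a$ and $p_{-+}=b$. Let $X_i=\theta_{Y_i}+\xi_i$, where the $\xi_i$ are independent standard normal variables, independent of $Y$. The parameter is $\psi=(a,b,\theta_+,\theta_-)$, with $a,b>0$, $a+b<1$ and $\theta_+>\theta_-$. Put $\pi=b/(a+b)$, $\rho=ab/(a+b)$ and
$$T(\psi)=\big(\pi,\ \rho,\ \pi\theta_+,\ EX_1\big).$$
These are the expected sufficient statistics. The maximization step is the inverse map
$$T^{-1}(\pi,\rho,s,s')=\Big(\frac{\rho}{\pi},\ \frac{\rho}{1-\pi},\ \frac{s}{\pi},\ \frac{s'-s}{1-\pi}\Big).$$

### 2.2. Two ways to adjust Viterbi training

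Let $\hat y$ be any Viterbi alignment of $X_{1:n}$ computed with trial parameters $\psi'$. Write $\operatorname{run}(y)$ for the number of runs of $+$ in a path $y$, and set
$$\hat T_n(\psi')=\frac1n\Big(\#\{i:\hat y_i=+\},\ \operatorname{run}(\hat y),\ \sum_{i:\hat y_i=+}X_i,\ \sum_i X_i\Big).$$
Up to negligible boundary terms, the VT update is $\hat\mu_n(\psi')=T^{-1}(\hat T_n(\psi'))$. By Proposition 3.1 below, when the data follow $\psi$, these have limits $T^V(\psi',\psi)$ and
$$\mu(\psi',\psi)=T^{-1}(T^V(\psi',\psi))=(q_{+-},q_{-+},\mu_+,\mu_-).$$
The VA iteration of [11] is
$$\psi^{(k+1)}=\hat\mu_n(\psi^{(k)})+\psi^{(k)}-\mu(\psi^{(k)},\psi^{(k)}).\tag{2.1}$$
We write VA-R for the version that updates only the regime parameters $(a,b)$, and VA-E for the version that updates only the emission parameters $\theta_\pm$. The remaining parameters are then held at their true values.

We also define *Viterbi training with adjusted statistics* (VS) by
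$$T(\psi^{(k+1)})=\hat T_n(\psi^{(k)})+T(\psi^{(k)})-T^V(\psi^{(k)},\psi^{(k)}).\tag{2.2}$$
Since $T^V=T(\mu)$, VS needs the same alignment and the same limiting quantities as VA.

### 2.3. Attraction and repulsion

Let $\psi_n^{(k)}$ be the iterates based on $X_{1:n}$.

**Definition 2.1.** *The true parameter $\psi$ is* attracting *if it has a neighbourhood $\mathcal N$ such that*
$$\lim_{n\to\infty}\ \limsup_{k\to\infty}\ \sup_{\psi^{(0)}\in\mathcal N}|\psi_n^{(k)}-\psi|=0\qquad a.s.$$
*It is* repelling *if it has a neighbourhood $\mathcal N$ such that, almost surely, for Lebesgue-almost every $\psi^{(0)}\in\mathcal N$, the iterates leave $\mathcal N$ for all sufficiently large $n$.*

**Lemma 2.1.** *Suppose that the update maps converge almost surely, uniformly near $\psi$, to a $C^1$ map $\Phi$ with $\Phi(\psi)=\psi$ and Jacobian $J$ at $\psi$. Then $\psi$ is attracting if the spectral radius of $J$ is less than one, and repelling if it is greater than one.*

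**Proof.** In the first case, in a suitable norm, $\Phi$ contracts a closed ball $\mathcal N$ about $\psi$ by a factor $\varrho<1$. Let $\epsilon_n$ be the uniform error of the update map on $\mathcal N$. For large $n$ the ball is invariant, and the upper limit over $k$ is at most $\epsilon_n/(1-\varrho)$.

In the second case, split the space into $J$-invariant subspaces $E\oplus E'$, where $E$ corresponds to the eigenvalues of modulus greater than one. Choose norms with $|Jx|\ge\varrho_1|x|$ on $E$ and $|Jx|\le\varrho_2|x|$ on $E'$, where $\varrho_1>\varrho_2>1$, and use their maximum. On a small closed ball $\mathcal N$, the map $\Phi-J$ has Lipschitz constant $\epsilon<(\varrho_1-\varrho_2)/2$.

If the difference of two points of $\mathcal N$ lies in the cone $\{|x_E|\ge|x_{E'}|\}$, so does the difference of their images, and its norm grows by a factor of at least $\varrho_1-\epsilon>1$. Hence the closed set of points whose orbits stay in $\mathcal N$ meets each translate of $E$ at most once, and is null. Every other orbit leaves $\mathcal N$ at a finite step. Up to that step, the sample iterates converge to it as $n\to\infty$. $\square$

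## 3. The alignment and a reflected walk

### 3.1. Scores

Define
$$c(\psi)=\frac{\theta_++\theta_-}{2}+\frac{1}{\theta_+-\theta_-}\log\frac{1-b}{1-a},\qquad L(\psi)=\frac{1}{\theta_+-\theta_-}\log\frac{(1-a)(1-b)}{ab}.\tag{3.1}$$
For $c\in\mathbb R$ and $L>0$, put $Z_i=X_i-c$ and
$$H_n(y)=\sum_{i\le n:\,y_i=+}Z_i-L\operatorname{run}(y),\qquad H_n^*=\max_yH_n(y).$$
Counting transitions shows that an alignment computed with $\psi'$ maximizes $H_n$, at $c=c(\psi')$ and $L=L(\psi')$, up to an error that is bounded locally uniformly in $\psi'$.

Let $H_n^+$ be the maximum over paths ending in $+$, and let $W_n=\max\{H_n^+-H_n^*+L,0\}$, with $W_0=H_0^*=0$. The Viterbi recursion reads $H_n^+=H_{n-1}^*-L+W_{n-1}+Z_n$ and $H_n^*=\max\{H_{n-1}^*,H_n^+\}$. Therefore
$$W_n=W_{n-1}+Z_n+D_n-U_n,\qquad H_n^*=U_1+\dots+U_n,\tag{3.2}$$
where
$$U_n=\max\{W_{n-1}+Z_n-L,\,0\},\qquad D_n=\max\{-W_{n-1}-Z_n,\,0\}.$$
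So $W$ is a walk reflected in $[0,L]$, and the optimal score is its total overflow. Apart from the effect of the initial distribution, the reflection times are the strong nodes of [11].

Let $S_n=1$ if the last reflection up to time $n$ was at $L$, and $S_n=0$ otherwise. Let $R_n$ be the indicator of $\{S_{n-1}=0,\,S_n=1\}$. For fixed $L$, almost surely $W_{n-1}+Z_n\notin\{0,L\}$ for all $n$, and induction gives
$$\partial_LW_n=S_n,\qquad \partial_LU_n=-R_n.\tag{3.3}$$

The Markov chain $\zeta_n=(W_n,S_n,Y_n)$ has parameters $(a,b,u,v,L)$, where $u=\theta_+-c$ and $v=c-\theta_-$. Suppose that a block of the $Z_i$ has sum greater than $L$. Then the walk started from $0$ overflows during the block, and at that moment so does the walk from every other starting point. Consequently, the $2N$-step kernel $K$ of $\zeta$ dominates $\delta_N$ times a fixed probability measure, where
$$\delta_N=\min_iP(Y_N=+\mid Y_0=i)\cdot P(Z_1+\dots+Z_N>L\mid Y_0=+)>0.$$
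Thus $\zeta$ is uniformly ergodic. Under its stationary law, set
$$F=EU_1,\qquad R=ER_1.$$

### 3.2. Analyticity

**Lemma 3.1.** *The function $F$ is real analytic in $(a,b,u,v,L)$. Moreover, for fixed $L$ and $N$, both $F$ and $R$ extend holomorphically to the polydisc*
$$\frac{|\Delta a|}{\sqrt{a(1-a)}},\ \ \frac{|\Delta b|}{\sqrt{b(1-b)}},\ \ |\Delta u|,\ \ |\Delta v|\ <\ \frac{\delta_N}{16\sqrt N}$$
*about any real point. They are bounded there by $C(1+|u|+|v|)$, with $C$ absolute.*

**Proof.** Write $\delta=\delta_N$. Let $\Lambda$ be the likelihood ratio of $(Y_i,Z_i)_{1\le i\le2N}$ given $Y_0$, for the perturbed parameters against the original ones. It is holomorphic in the perturbation as an element of $L^2$, it has mean one, and
$$E|\Lambda|^2\le\exp\Big\{2N\Big(\frac{|\Delta a|^2}{a(1-a)}+\frac{|\Delta b|^2}{b(1-b)}+|\Delta u|^2+|\Delta v|^2\Big)\Big\}\le e^{\delta^2/32}.$$
Hence $E|\Lambda-1|\le\delta/4$.

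Put $K'(\zeta,\cdot)=E_\zeta[\Lambda;\,\zeta_{2N}\in\cdot\,]$. In total variation, $K'-K$ has norm at most $\delta/4$. It maps into the measures of mass zero, on which $\sum_jK^j$ has norm at most $1/\delta$. If $\nu$ is the stationary law of $K$, then
$$\nu'=\nu\sum_{i\ge0}\Big[(K'-K)\sum_{j\ge0}K^j\Big]^i$$
is holomorphic, has mass one and norm at most $4/3$, and satisfies $\nu'K'=\nu'$. For admissible real parameters it is therefore the stationary law. The required extensions are $\int E_\zeta[\Lambda U_1]\,\nu'(d\zeta)$ and $\int E_\zeta[\Lambda R_1]\,\nu'(d\zeta)$. The bound follows from $U_1\le|Z_1|$, $R_1\le1$ and the Cauchy–Schwarz inequality.

The same argument allows the standard deviation $\sigma$ of the noise to vary in a small complex neighbourhood of $1$. Since $F$ is homogeneous of degree one in $(u,v,L,\sigma)$, it is jointly analytic in $L$ and the other variables. $\square$

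### 3.3. The limiting update

**Proposition 3.1.** *We have $R=-\partial_LF$. Almost surely, locally uniformly in $\psi'$,*
$$\hat T_n(\psi')\to T^V(\psi',\psi)=\big(\pi^V,\ R,\ F+LR+c\pi^V,\ EX_1\big),\qquad \pi^V=(\partial_u-\partial_v)F,$$
*where $c=c(\psi')$ and $L=L(\psi')$. Also, $0<\pi^V<1$.*

**Proof.** By (3.2) and ergodicity, $H_n^*/n\to F$ almost surely for each $(c,L)$. These functions are convex in $(c,L)$, so the convergence is almost surely locally uniform. Since $F$ is differentiable, their derivatives converge too, and (3.3) gives $R=-\partial_LF$.

The affine function $(c,L)\mapsto H_n(\hat y)/n$ lies below $H_n^*/n$, and is within $O(1/n)$ of it at $(c(\psi'),L(\psi'))$. Its gradient therefore converges to that of $F$, locally uniformly in $\psi'$. This gives the first two coordinates. Its value gives the third, and the fourth is the ergodic theorem.

Finally, $R>0$ because $\{D_1>0,U_2>0\}$ has positive probability. Counting runs gives $R\le\min\{\pi^V,1-\pi^V\}$. $\square$

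Lemma 2.1 therefore applies to VA, with
$$\Phi(\psi')=\psi'+\mu(\psi',\psi)-\mu(\psi',\psi'),\qquad J=I-A,\qquad A=\partial_2\mu(\psi,\psi).\tag{3.4}$$
Here $\partial_2$ differentiates in the parameters of the data, with $c$ and $L$ held fixed. The derivatives in the first argument cancel. For VA-R and VA-E, $A$ is replaced by the corresponding diagonal block. For VS, the Jacobian is similar to $I-A^S$, where $A^S$ is the derivative of $T^V$ with respect to $T(\psi)$, again with $c$ and $L$ fixed.

## 4. Asymptotics of the loss rate

We use two scalings. In both, $\bar R=-\partial_{\bar L}\bar F$.

*Scaling I (slow switching).* Let $p\to0$, $\lambda=\log(1/p)$ and $\omega=\sqrt{p\lambda}$. Write
$$(a,b,R)=p\,(\bar a,\bar b,\bar R),\qquad(\theta_\pm,c,u,v,F)=\omega\,(\bar\theta_\pm,\bar c,\bar u,\bar v,\bar F),\qquad L=\bar L\lambda/\omega.$$

*Scaling II (fixed regime).* Fix $p\in(0,1/2)$ and let $\theta\to0$. Write
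$$(a,b)=(p,p)+\theta(\bar a,\bar b),\quad(\theta_\pm,c,u,v,F)=\theta\,(\bar\theta_\pm,\bar c,\bar u,\bar v,\bar F),\quad L=\bar L/\theta,\quad R=\theta^2\bar R.$$

**Proposition 4.1.** *Let $\bar u,\bar v,\bar L>0$, and in Scaling I let $\bar a,\bar b>0$. Then $\bar F\to F^0$ and $\bar R\to-\partial_{\bar L}F^0$ locally uniformly, together with all derivatives in $(\bar a,\bar b,\bar u,\bar v)$. In Scaling I,*
$$F^0=\frac{\pi\bar u}{1+\alpha\,\dfrac{e^{(\alpha-\beta)\bar L}-1}{\alpha-\beta}},\qquad\alpha=\frac{\bar a}{\bar u},\quad\beta=\frac{\bar b}{\bar v}.\tag{4.1}$$
*In Scaling II,*
$$F^0=\frac{m_0}{1-e^{-2m_0\bar L}},\qquad m_0=\frac{\bar u-\bar v}2.\tag{4.2}$$
*Removable singularities are filled in by continuity.*

**Proof.** We work near a fixed real value of the barred parameters. Limits of holomorphic functions are uniform on a fixed complex neighbourhood of it.

*Step 1: a stationary identity.* Put $\phi_+=e^{su+s^2/2}$, $\phi_-=e^{-sv+s^2/2}$ and $\chi_\pm=1-1/\phi_\pm$. Suppose that a real $s\ne0$ solves
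$$\chi_+\chi_-=b\chi_++a\chi_-.\tag{4.3}$$
Then $\sum_jp_{ij}\phi_jh_j=h_i$ holds for a vector $h=(h_+,h_-)$ with
$$\frac{h_-}{h_+}=\Big(1-\frac{\chi_+}a\Big)\frac{\phi_+}{\phi_-},\qquad\frac{h_+}{h_-}=\Big(1-\frac{\chi_-}b\Big)\frac{\phi_-}{\phi_+}.$$
Under stationarity, $E[h_{Y_1}e^{s(W_0+Z_1)}]=E[h_{Y_0}e^{sW_0}]=E[h_{Y_1}e^{sW_1}]$. Subtracting the first expression from the last gives
$$\sum_jh_jE[1-e^{-sD_1};\,Y_1=j]=e^{sL}\sum_jh_jE[e^{sU_1}-1;\,Y_1=j].$$

We may assume $u,v\le1$. Given $W_0$ and $Y_1$, each of $U_1$ and $D_1$ is the positive part of a unit-variance normal variable with mean at most $1$. For such a positive part $\Xi$, the ratio $E[\Xi^2e^\Xi]/E\Xi$ increases with the mean, by monotonicity of likelihood ratios, and so is bounded. Write $U^j=E[U_1;Y_1=j]$ and $D^j=E[D_1;Y_1=j]$. For $|s|\le1$ we obtain
$$\sum_jh_jD^j(1+O(s))=e^{sL}\sum_jh_jU^j(1+O(s)).\tag{4.4}$$

Let $m=EZ_1=\pi u-(1-\pi)v$. Then $U^++U^-=F$ and $D^++D^-=F-m$. Taking expectations in $(W_0+Z_1)^2\ge W_1^2+2LU_1$ gives $F\le u+1/L$. Hence all the $U^j$ and $D^j$ are $O(\omega)$ in Scaling I and $O(\theta)$ in Scaling II. Write $\bar m$ for $m/\omega$ or $m/\theta$, respectively.

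*Step 2: Scaling I.* We use three roots of (4.3). First put $s=\omega z$ and divide by $\omega^4$. The equation converges to
$$z^2(z/2+\bar u)(z/2-\bar v)=0.$$
By Rouché's theorem, it has simple roots tending to $2\bar v$ and $-2\bar u$. They are holomorphic in the parameters, and real when the parameters are real.

At the first root, $\chi_+/a\to\infty$, so $h_+/h_-\to0$, while $e^{-sL}=p^{z\bar L}$. At the second, $h_-/h_+\to0$ and $e^{sL}=p^{|z|\bar L}$. Thus (4.4) gives, for some $\gamma\in(0,1/2)$,
$$U^-=\epsilon_1F+O(\omega p^\gamma),\qquad D^-=\epsilon_2(F-m)+O(\omega p^\gamma),\tag{4.5}$$
with holomorphic functions $\epsilon_1\to0$ and $\epsilon_2\to1$.

Next put $s=\omega z/\lambda$, so that $sL=z\bar L$. Then $\chi_\pm=pz\tau_\pm(z)$, with entire functions $\tau_+\to\tau_+(0)=\bar u$ and $\tau_-\to\tau_-(0)=-\bar v$. After division by $p^2z$, equation (4.3) becomes $z\tau_+\tau_-=\bar b\tau_++\bar a\tau_-$. This has the form
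$$zf(z)=(\bar a+\bar b)\bar m,\qquad f\text{ entire},\quad f\to-\bar u\bar v.$$
It has a holomorphic root $z_0\to\alpha-\beta$, and $\bar m/z_0=f(z_0)/(\bar a+\bar b)$ is holomorphic too. The corresponding vector is $h=(1,\,1-z_0\epsilon_3)$, with holomorphic $\epsilon_3\to1/\alpha$.

For $z_0\ne0$, insert (4.5) into (4.4) and divide by $\omega z_0$. The errors in (4.4) contain the factor $s$, and those in (4.5) are multiplied by $z_0$. So, uniformly,
$$\bar F\Big[\frac{e^{z_0\bar L}-1}{z_0}+\epsilon_3\big(\epsilon_2-\epsilon_1e^{z_0\bar L}\big)\Big]=-\frac{\bar m}{z_0}(1-z_0\epsilon_2\epsilon_3)+O(p^\gamma).$$
By continuity this also holds when $z_0=0$. The bracket tends to $(e^{(\alpha-\beta)\bar L}-1)/(\alpha-\beta)+1/\alpha>0$, and the main term on the right tends to $\pi\bar u/\alpha$. Hence $\bar F=\tilde F+O(p^\gamma)$ at real points, where $\tilde F$ is holomorphic and tends to (4.1).

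*Step 3: Scaling II.* Put $s=\theta z$. Now $\chi_\pm=\theta^2z\tau_\pm(z)$, where $\tau_+=\bar u+z/2+O(\theta^2)$ and $\tau_-=-\bar v+z/2+O(\theta^2)$, with no error at $z=0$. Equation (4.3) becomes $zf(z)=(a+b)\bar m$, with $f=-(a+b)/2+O(\theta^2)$. It has a root $z_0=-2\bar m(1+O(\theta^2))$, and $h=(1,\,1+O(\theta^2z_0))$. By (4.4),
$$\bar F-\bar m=e^{z_0\bar L}\bar F+O(\theta z_0).$$
Since $\bar m=m_0+O(\theta)$, we get $\bar F=\tilde F+O(\theta)$, with $\tilde F$ equal to (4.2).

*Step 4: derivatives.* Let $\varepsilon=p$ in Scaling I and $\varepsilon=\theta$ in Scaling II. In both cases $\bar F=\tilde F+O(\varepsilon^\gamma)$. Since $\bar F$ is convex in $\bar L$, comparison with difference quotients of step $\varepsilon^{\gamma/2}$ gives
$$\bar R=-\partial_{\bar L}\tilde F+O(\varepsilon^{\gamma/2}).$$

We apply Lemma 3.1 with a choice of $N$ for which $\delta_N$ is bounded below.

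- In Scaling I take $N=\lceil L/u\rceil\asymp1/p$. The chain reaches $+$, and then stays there for $N$ steps, with probabilities bounded below. The sum over those steps exceeds $L$ with conditional probability at least $1/2$.
- In Scaling II take $N=\lceil L^2\rceil$. Given $Y$, the sum is normal with variance $N$ and mean $O(L)$.

Let $f$ now denote either $\bar F-\tilde F$ or $\bar R+\partial_{\bar L}\tilde F$. It is holomorphic in $(\bar a,\bar b,\bar u,\bar v)$ on a polydisc of radius $r_0$ about each real point, where $r_0\asymp\lambda^{-1/2}$ in Scaling I and $r_0\asymp1$ in Scaling II. It is $O(\varepsilon^{-2})$ on this polydisc and $O(\varepsilon^{\gamma/2})$ at real points.

Fix $j\ge1$ and $0<\gamma'<\gamma/(2j)$. On the real cube of half-side $\varepsilon^{\gamma'}$ about the centre, $f$ differs from its Taylor polynomial of degree $d$ by $O\big(\varepsilon^{-2}(\varepsilon^{\gamma'}/r_0)^{d+1}\big)$. For a large fixed $d$ this is $O(\varepsilon^{\gamma/2})$, so the polynomial is $O(\varepsilon^{\gamma/2})$ on the cube. By equivalence of norms on polynomials of degree at most $d$, the derivatives of $f$ of order $j$ at the centre are $O(\varepsilon^{\gamma/2-j\gamma'})$, which tends to zero. The derivatives of $\tilde F$ converge by Cauchy's estimates. $\square$

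## 5. Stability of the fixed point

In Scaling I, (3.1) gives
$$\bar c(\psi')\to\frac{\bar\theta'_++\bar\theta'_-}2,\qquad\bar L(\psi')\to\frac2{\bar\theta'_+-\bar\theta'_-}.\tag{5.0}$$
Rescaling the coordinates does not change eigenvalues. By Propositions 3.1 and 4.1, the limiting spectra of $A$ and $A^S$ can therefore be computed from $F^0$.

### 5.1. The limiting Jacobians

In this subsection we work in the limit of Scaling I and drop the bars and the superscript $0$. Put $M=\pi u$ and $m=\pi u-(1-\pi)v$. Direct differentiation shows that (4.1) solves
$$\partial_LF=-\Gamma F(F-m),\qquad F|_{L=0}=M,\qquad\Gamma=\frac{\rho}{M(M-m)}.\tag{5.1}$$
Thus $F$ depends on the parameters of the data only through $(m,\rho,M)$, and $F>\max\{0,m\}$.

An invertible linear map takes $T(\psi)$ to $(m,L\rho,M,\pi)$. The same map takes $T^V$ to $(m,LR,F+LR,\pi^V)$, where $\pi^V=\pi\,\partial_MF+\partial_mF$. Put
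$$r=R/\rho,\qquad x_0=L\Gamma(2M-m),\qquad x_1=L\Gamma(2F-m).$$
Equation (5.1) is autonomous, and its solution depends on $\Gamma$ through $\Gamma L$. At fixed $m$ and $L$, therefore, $dF=r\,dM-LR\,d\Gamma/\Gamma$. Also, $R=\Gamma F(F-m)$ and $L\rho\,d\Gamma/\Gamma=d(L\rho)-x_0\,dM$. Hence
$$dF=r(1+x_0)\,dM-r\,d(L\rho),\qquad d(LR)=r\,d(L\rho)-rx_0\,dM+x_1\,dF.$$
In these coordinates $A^S$ is block triangular, with diagonal blocks
$$1,\qquad B=r\begin{pmatrix}1-x_1&x_1+x_0x_1-x_0\\-x_1&1+x_1+x_0x_1\end{pmatrix},\qquad r(1+x_0).\tag{5.2}$$

**Lemma 5.1.** *The eigenvalues of $B$ are real and lie in $(0,2)$. Also, $0<r(1+x_0)<1$.*

**Proof.** Regard $\Sigma=\Gamma(2F-m)>0$ and $\eta=r^{-1/2}$ as functions of $L$. By (5.1),
$$\eta(0)=1,\qquad\eta'=\tfrac12\Sigma\eta,\qquad\Sigma'=-2\Gamma R=-\tfrac12(\Sigma^2-\Gamma^2m^2)<0.$$
It follows that $\eta>1$ for $L>0$, and that $\eta''=\Gamma^2m^2\eta/4\ge0$. Convexity of $\eta$ gives $x_0\le2(\eta-1)$. Monotonicity of $\Sigma$ gives $x_1\le\int_0^L\Sigma=2\log\eta$.

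Now $\det B=r^2$ and $\operatorname{tr}B=r(2+x_0x_1)>2r$, so the eigenvalues are real and positive. Since $2\log\eta<\eta+1$, their sum is at most
$$\frac{2+4(\eta-1)\log\eta}{\eta^2}<2.$$
Finally, $1+x_0\le2\eta-1<\eta^2$. $\square$

Now let $a=b=1$, $\theta_\pm=\pm t$ and $c=0$, and put $\kappa=L/t$. Then $m=0$, $\pi=\rho=\pi^V=1/2$, $M=t/2$ and $F=M/(1+\kappa)$. Consequently $x_0=2\kappa$ and $x_1=2\kappa/(1+\kappa)$. With
$$r=\frac1{(1+\kappa)^2},\qquad g=(1+2\kappa)r,\qquad w=\tfrac23\kappa^2(3+\kappa)r,$$
we have $R=r/2$, $F+LR=gM$ and $\partial_MF=g$.

By the symmetry that exchanges the two states, $A$ preserves each of the following two planes of perturbations $(d_1,d_2)$:

- *even:* $a=b=1+d_1$ and $\theta_\pm=\pm t(1+d_2)$;
- *odd:* $a=1-d_1$, $b=1+d_1$ and $\theta_\pm=\pm t+td_2$.

**Lemma 5.2.** *On these planes, $A$ has the matrices*
$$A_{\rm even}=\frac1{(1+\kappa)^3}\begin{pmatrix}1-\kappa&2\kappa\\-2\kappa^2&1+3\kappa+4\kappa^2\end{pmatrix},\qquad A_{\rm odd}=\begin{pmatrix}r(g+w)&rw\\1-g(g+w)&1-gw\end{pmatrix}.$$
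*The first is similar to $B$.*

**Proof.** Recall that $q_{+-}=R/\pi^V$ and $\mu_+=(F+LR)/\pi^V$. An even perturbation keeps $m=0$ and $\pi^V=1/2$, and has $d(L\rho)=\kappa td_1/2$ and $dM=td_2/2$. So $A_{\rm even}$ is $B$ conjugated by $\operatorname{diag}(\kappa,1)$.

For an odd perturbation, put $G=F-m/2$ and $G_0=M-m/2$. Equation (5.1) becomes
$$\partial_L\Big(\frac1G\Big)=\rho\,\frac{1-m^2/(4G^2)}{G_0^2-m^2/4},\qquad G|_{L=0}=G_0.$$
Thus $G$ depends only on $\rho$, $G_0$, $m^2$ and $L$, and
$$\pi^V=\tfrac12+(\pi-\tfrac12)\,\partial_{G_0}G+2m\,\partial_{m^2}G.$$
At $m=0$, the solution at $l\in[0,L]$ is $G(l)=G_0/(1+\kappa l/L)$. Therefore
$$\partial_{m^2}\Big(\frac1G\Big)=\frac{\rho}{4G_0^2}\int_0^L\big(G_0^{-2}-G(l)^{-2}\big)\,dl=-\frac{\kappa^2+\kappa^3/3}{4G_0^3},$$
which gives $\partial_{m^2}G=w/(4t)$.

To first order, the perturbation leaves $\rho$, $G_0$ and $m^2$ unchanged, while $d\pi=d_1/2$ and $dm=t(d_1+d_2)$. Hence
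$$dR=0,\qquad d(F+LR)=dm/2,\qquad2\,d\pi^V=gd_1+w(d_1+d_2).$$
It follows that $-dq_{+-}=2r\,d\pi^V$ and $d\mu_+/t=d_1+d_2-2g\,d\pi^V$. These are the two rows of $A_{\rm odd}$. $\square$

### 5.2. The thresholds

Let $\kappa_E=3.138\ldots$ and $\kappa_F=4.558\ldots$ be the positive roots of
$$\kappa^4+2\kappa^3-12\kappa^2-12\kappa-3\qquad\text{and}\qquad\kappa^4-18\kappa^2-12\kappa-3,\tag{5.3}$$
respectively. They are unique by Descartes' rule of signs.

**Theorem 5.1.** *Fix $\kappa>0$. Let the true parameters be $a=b=p$ and $\theta_\pm=\pm\theta$, where $\theta^2=p\log(1/p)/\kappa$. Put $\kappa_*=1$ for VA-R, $\kappa_*=\kappa_E$ for VA-E and $\kappa_*=\kappa_F$ for VA. For all sufficiently small $p$, the true parameter is attracting if $\kappa<\kappa_*$ and repelling if $\kappa>\kappa_*$.*

**Proof.** In Scaling I we have $t=\kappa^{-1/2}$ and, by (5.0), $\bar L\to1/t$. So Lemma 5.2 applies with this $\kappa$. By Lemma 2.1 and continuity of eigenvalues, it suffices to examine the limit of $I-A$.

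For VA-R, the eigenvalues of $A$ are the upper left entries of the two matrices:
$$\frac{1-\kappa}{(1+\kappa)^3}\qquad\text{and}\qquad\frac{1+2\kappa+2\kappa^2+2\kappa^3/3}{(1+\kappa)^4}.\tag{5.4}$$
The second always lies in $(0,1)$. The first lies in $(0,1)$ for $\kappa<1$ and is negative for $\kappa>1$.

For VA-E, the eigenvalues are the lower right entries. The even one lies in $(0,2)$. The odd one gives $I-A$ the eigenvalue
$$gw=\frac{2\kappa^2(1+2\kappa)(3+\kappa)}{3(1+\kappa)^4}>0.$$
The sign of $gw-1$ is that of the first polynomial in (5.3).

For VA, the even plane is stable by Lemma 5.1. On the odd plane, $\det A_{\rm odd}=rg$ and $\operatorname{tr}A_{\rm odd}=1+rg-2\kappa rw$. The characteristic polynomial $\mathcal P$ of $I-A_{\rm odd}$ therefore satisfies
$$\mathcal P(1)=rg\in(0,1),\qquad\mathcal P(0)=2\kappa rw=\frac{4\kappa^3(3+\kappa)}{3(1+\kappa)^4}>0,$$
and $\mathcal P(-1)=2+2\mathcal P(0)-\mathcal P(1)>0$. Thus both roots lie inside the unit circle if $\mathcal P(0)<1$, and at least one lies outside if $\mathcal P(0)>1$. The sign of $\mathcal P(0)-1$ is that of the second polynomial in (5.3). $\square$

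At $\kappa_F$ the roots form a nonreal pair on the unit circle, so just beyond this threshold VA spirals away from the truth. For VA-R and VA-E, the instability comes from a negative eigenvalue of $A$, and no reduction of the step size removes it.

The conclusions also hold on a scale that does not shrink relative to the parameters. By (3.4),
$$\Phi(\psi')-\psi=\Big(I-\int_0^1\partial_2\mu\big(\psi',\psi+s(\psi'-\psi)\big)\,ds\Big)(\psi'-\psi).\tag{5.5}$$
By Proposition 4.1, the matrix here is close to the limit of $J$ on a ball, in barred coordinates, that does not depend on $p$. Below the threshold, this ball is attracted. Above it, every orbit that starts at $\psi'\neq\psi$ with $\psi'-\psi$ in the cone from the proof of Lemma 2.1 leaves the ball.

### 5.3. The mirror point

For VA-R we can say where the iterates go.

**Theorem 5.2.** *In the setting of Theorem 5.1, let $\kappa>1$ and $\epsilon>0$. For all sufficiently small $p$ and every $x\in[\epsilon,1)$, VA-R started at $a=b=xp$ satisfies*
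$$\limsup_{n\to\infty}\ \limsup_{k\to\infty}\ \big|\,p^{-1}(a_n^{(k)},b_n^{(k)})-(\kappa^{-2},\kappa^{-2})\big|\le\epsilon\qquad a.s.$$

**Proof.** We may assume $\epsilon<\kappa^{-2}$. Use the coordinates $z=(\bar a,\bar b)$. By (5.0), the limiting decoder does not depend on the trial value of $z$. Hence $\Phi$ converges locally uniformly to
$$\Phi^0(z)=z+q(1,1)-q(z),$$
where $q(z)$ is the limit of $(q_{+-},q_{-+})/p$ for data with parameter $z$.

In (4.1), multiplying $\bar a$ and $\bar b$ by $x$ has the same effect as multiplying $\bar L$ by $x$. Therefore $q(x,x)=(f(x),f(x))$, with $f(x)=x/(1+\kappa x)^2$. For the same reason, the derivative of $q$ at $(x,x)$ has eigenvectors $(1,\pm1)$ and eigenvalues (5.4), with $\kappa x$ in place of $\kappa$. Moreover,
$$\frac{f(1)-f(x)}{1-x}=\frac{1-\kappa^2x}{(1+\kappa)^2(1+\kappa x)^2}.\tag{5.6}$$

Thus $z^\dagger=(\kappa^{-2},\kappa^{-2})$ is fixed by $\Phi^0$. The eigenvalues of the derivative of $q$ there are (5.4) evaluated at $1/\kappa<1$, so they lie in $(0,1)$. Consequently $\Phi^0$ contracts a closed disc $\mathcal B\subset(0,1)^2$ about $z^\dagger$, of radius at most $\epsilon$. For small $p$, the map $\Phi$ sends $\mathcal B$ into its interior.

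By symmetry, $\Phi$ preserves the diagonal, which we parametrize by $x$. By (5.5) and Proposition 4.1, $(\Phi(x)-x)/(1-x)$ converges to (5.6) uniformly on $[\epsilon,1)$. For small $p$, therefore, $\Phi$ moves each such $x$ outside the interior of $\mathcal B$ strictly in the direction of $\kappa^{-2}$.

Since $f'<1$, the map $\Phi^0$ is increasing on the diagonal and keeps each point on its own side of $\kappa^{-2}$. So, for small $p$, no orbit of $\Phi$ jumps across $\mathcal B$. An orbit that never entered the interior of $\mathcal B$ would converge monotonically to a fixed point in $[\epsilon,1)$ outside that interior, and there is none.

Finally, the sample maps converge to $\Phi$ locally uniformly, almost surely. For large $n$, the sample orbit therefore enters $\mathcal B$ and stays there. $\square$

In the limit, the true chain and its mirror image give identical decoded transition frequencies, so VA-R cannot tell them apart. Unadjusted VT returns about $p/(1+\kappa)^2$. For large $\kappa$, the adjustment thus removes almost none of the bias, even from a start arbitrarily close to the truth.

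### 5.4. A fixed regime

**Theorem 5.3.** *Fix $p\in(0,1/2)$, and let the true parameters be $a=b=p$ and $\theta_\pm=\pm\theta$. For both VA and VA-E, the spectral radius of $J$ tends to $4/3$ as $\theta\to0$. In particular, the true parameter is repelling for all sufficiently small $\theta$.*

**Proof.** Use Scaling II, in which $\bar c=0$, $\bar L=\log((1-p)/p)$ and $m_0=(\bar\theta_++\bar\theta_-)/2$. Expanding (4.2) gives
$$F^0=\frac1{2\bar L}+\frac{m_0}2+\frac{\bar Lm_0^2}6+O(m_0^4).$$
In the limit, therefore,
$$\pi^V=\frac12+\frac{\bar Lm_0}3+O(m_0^3),\qquad\bar F+\bar L\bar R=\frac1{\bar L}+\frac{m_0}2+O(m_0^2),$$
and Proposition 3.1 yields
$$\frac{\mu_\pm}\theta\to\pm\frac2{\bar L}-\frac{m_0}3+O(m_0^2),$$
with convergence of derivatives. These limits do not involve $\bar a$ or $\bar b$.

Also, $q_{+-}=\theta^2\bar R/\pi^V$ and $q_{-+}=\theta^2\bar R/(1-\pi^V)$, so the corresponding rows of $A$ are $O(\theta)$ in barred coordinates. Hence $A$ tends to a matrix whose only nonzero block is the emission block
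$$-\frac16\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Its only nonzero eigenvalue is $-1/3$, and Lemma 2.1 applies. $\square$

**Example 1 (Mixtures).** At $p=1/2$ the alignment is computed pointwise, and at the true decoder $\mu_\pm=E[X_1\mid\pm X_1>0]$. Differentiating in the even and odd directions shows that the Jacobian of VA-E has eigenvalues
$$2P(\xi_1>\theta)\qquad\text{and}\qquad\sqrt{2/\pi}\;e^{-\theta^2/2}E|X_1|,$$
where $\pi$ now denotes the usual constant. Both lie in $(0,1)$, since $E|X_1|\le\sqrt{1+\theta^2}\le e^{\theta^2/2}$. So this mixture is stable for every $\theta>0$, and the instability in Theorem 5.3 is caused by the Markov dependence.

### 5.5. Adjusting the statistics

**Theorem 5.4.** *Fix any $\bar a,\bar b>0$ and $\bar\theta_+>\bar\theta_-$. Let the true parameters be $(a,b)=p(\bar a,\bar b)$ and $\theta_\pm=\sqrt{p\log(1/p)}\,\bar\theta_\pm$. For all sufficiently small $p$, the true parameter is attracting for VS.*

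**Proof.** By (5.0), the limiting $\bar c$ lies strictly between the two means, so Proposition 4.1 applies. The eigenvalues of $A^S$ converge to those of the blocks (5.2). By Lemma 5.1, these all lie in $(0,2)$. Hence $I-A^S$ has spectral radius less than one for small $p$, and Lemma 2.1 applies. $\square$

The two procedures differ because $T^V(\psi,\psi)\ne T(\psi)$. VA converts an error in the statistics into a step using the derivative of $T^{-1}$ at the biased point $T^V(\psi,\psi)$. VS uses the derivative at $T(\psi)$. The two corrections thus disagree already to first order.

## 6. Conclusion

The fixed point property does not by itself make the adjusted Viterbi training locally consistent. In the slowly switching two-state Gaussian model, each of its three versions loses stability at an explicit threshold. Training the means is also unstable for every persistent symmetric chain once the signal is weak enough. Moving the correction ahead of the maximization step removes the instability in the slow switching limit.

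Our results are asymptotic in $p$ or $\theta$, and we have not made "sufficiently small" explicit. We do not know whether VS is stable for every two-state Gaussian HMM, or for models with more states.
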